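# The semantics of a logic for inconsistent knowledge: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

N. Roos has described a logic that draws conclusions from a finite, possibly inconsistent set of premisses, partially ordered by reliability. His soundness and completeness theorem identifies the preferred interpretations with the models of the most reliable consistent sets of premisses. This theorem is false as stated, and four premisses suffice to refute it. In this paper a short proof is given that one inclusion always holds, and that equality holds when the reliability relation is an interval order. No weaker condition on the order alone is sufficient.

The same method, which reads an interpretation as a binary number, proves for every partial order that Roos's semantics is a preferential model. It also gives a second preferential model, which describes the logic for every partial order. The logic therefore does satisfy system **P**, given the necessary convention that an unsatisfiable assumption entails everything.

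## 1 Introduction

When premisses contradict each other, we may decide to keep the more reliable ones. Roos [13] formalizes this in two ways. The first goes through the premisses in order of reliability and keeps each one that can consistently be kept. The second compares interpretations by the premisses they satisfy. Theorem 32 of [13] asserts that the two agree, and Theorem 34 asserts that the second is a preferential model in the sense of Kraus, Lehmann and Magidor [9]. From these Roos concludes that his logic satisfies system **P**.

Theorem 32 cannot be proved at its stated strength, because Example 8 below refutes it. I will prove it for exactly those orders for which it holds whatever the premisses are. Theorem 34 and the conclusion about system **P** will be proved for all partial orders. So will Theorem 24 of [13], which connects the logic with its deduction process.

The simplification has one source. List the premisses from more to less reliable, and read their truth values in an interpretation as a binary number. The first formalization maximizes this number for *some* list. The second prefers one interpretation to another if its number is larger for *every* list. These two facts replace the nested case analysis by which [13] proves transitivity, and the argument about infinite chains by which it proves smoothness. They also make the semantic results independent of the deduction process.

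No result of [13] is assumed. The proofs are in the Appendix, and earlier work is discussed in Section 8.

## 2 Basic concepts

Let $L$ be a classical propositional language with at least two atoms. For $S\subseteq L$, let $\mathit{Mod}(S)$ be its set of models and $\mathit{Th}(S)$ its set of classical consequences.

**Definition 1** A *reliability theory* $\langle\Sigma,\prec\rangle$ consists of a finite set $\Sigma\subseteq L$ of premisses and a strict partial order $\prec$ on $\Sigma$. We read $\varphi\prec\psi$ as "$\psi$ is more reliable than $\varphi$".

An *enumeration* is a list $e=(\sigma_1,\dots,\sigma_m)$ of $\Sigma$, without repetitions, in which $\psi$ comes before $\varphi$ whenever $\varphi\prec\psi$.

Enumerations are the linear extensions of $\prec$, written from the top down. At least one exists, since we can repeatedly remove a maximal premiss.

Write $\mathit{Prem}(M)$ for the set of premisses true in the interpretation $M$. Two interpretations *differ on* a premiss if exactly one of them satisfies it.

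## 3 Characterizing the set of theorems

**Definition 2** For an enumeration $e$, put $D^e_0=\varnothing$ and, for $1\le i\le m$,

$$D^e_i=\begin{cases}D^e_{i-1}\cup\{\sigma_i\}&\text{if this set is consistent,}\\ D^e_{i-1}&\text{otherwise.}\end{cases}$$

The set $D^e=D^e_m$ is a *most reliable consistent set of premisses*. Let $\mathcal R$ be the collection of all sets $D^e$. The *theorems* of the theory are

$$\mathit{Th}(\langle\Sigma,\prec\rangle)=\bigcap_{D\in\mathcal R}\mathit{Th}(D).$$

These are Definitions 6–8 of [13], with an evident shift of index corrected. The construction can be described by a single number.

**Definition 3** The *weight* of an interpretation $M$ for an enumeration $e$ is

$$w_e(M)=\sum_{i\,:\,M\models\sigma_i}2^{m-i}.$$

Binary numbers are compared at their first differing digit. Hence $w_e(M)<w_e(N)$ if and only if $M$ and $N$ differ on some premiss and $N$ satisfies the first such premiss in $e$.

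**Lemma 4** The models of $D^e$ are exactly the interpretations that maximize $w_e$.

## 4 The deduction process

Roos states his theorem in terms of sets $\Delta_\infty$ produced by a deduction process. This section shows that these are the sets $D^e$. Nothing later depends on it.

Fix an enumeration $e$. The process starts from the supporting arguments $\{\varphi\}\Rightarrow\varphi$ for $\varphi\in\Sigma$, and applies three rules.

1. Add $\varnothing\Rightarrow\varphi$ for a logical axiom $\varphi$.
2. From $P\Rightarrow\varphi$ and $Q\Rightarrow(\varphi\to\psi)$, add $P\cup Q\Rightarrow\psi$.
3. From $P\Rightarrow\varphi$ and $Q\Rightarrow\neg\varphi$, add the undermining argument $(P\cup Q)\setminus\{\eta\}\not\Rightarrow\eta$, where $\eta$ is the last member of $P\cup Q$ in $e$.

The process is assumed to be fair, so its limit $\mathcal A^e$ is the closure of the initial arguments under these rules. For $S\subseteq\Sigma$, put

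$$\mathit{Out}(S)=\{\varphi\mid (P\not\Rightarrow\varphi)\in\mathcal A^e\text{ for some }P\subseteq S\},$$

$$B(S)=\{\varphi\mid (P\Rightarrow\varphi)\in\mathcal A^e\text{ for some }P\subseteq S\}.$$

The believed premisses $\Delta_\infty$ are defined by the equation $\Delta=\Sigma\setminus\mathit{Out}(\Delta)$, and the belief set is $B(\Delta_\infty)$.

**Theorem 5** The unique solution of $\Delta=\Sigma\setminus\mathit{Out}(\Delta)$ is $D^e$, and $B(D^e)=\mathit{Th}(D^e)$.

This gives Theorem 24 and Corollary 25 of [13].

## 5 The semantics for the logic

The next definition combines Definitions 29 and 31 of [13].

**Definition 6** An interpretation $N$ is *preferred* to $M$, written $M\sqsubset N$, if $\mathit{Prem}(M)\ne\mathit{Prem}(N)$ and each $\varphi\in\mathit{Prem}(M)\setminus\mathit{Prem}(N)$ has some $\psi\in\mathit{Prem}(N)\setminus\mathit{Prem}(M)$ with $\varphi\prec\psi$.

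The set $\mathit{Mod}_\sqsubset(\langle\Sigma,\prec\rangle)$ consists of the interpretations to which no interpretation is preferred.

**Lemma 7** $M\sqsubset N$ if and only if $w_e(M)<w_e(N)$ for every enumeration $e$.

Theorem 32 of [13] asserts, for every reliability theory, that

$$\mathit{Mod}_\sqsubset(\langle\Sigma,\prec\rangle)=\bigcup_{D\in\mathcal R}\mathit{Mod}(D).\tag{1}$$

Lemmas 7 and 4 translate the two sides as follows:

$$M\in\mathit{Mod}_\sqsubset(\langle\Sigma,\prec\rangle)\iff\forall N\ \exists e:\ w_e(M)\ge w_e(N),\tag{2}$$

$$M\in\bigcup_{D\in\mathcal R}\mathit{Mod}(D)\iff\exists e\ \forall N:\ w_e(M)\ge w_e(N).\tag{3}$$

So (1) says that two quantifiers may be exchanged. This is not always allowed.

**Example 8** Let $\Sigma=\{p,\ q,\ p\wedge\neg q,\ q\wedge\neg p\}$, with the two comparisons

$$p\prec p\wedge\neg q,\qquad q\prec q\wedge\neg p.$$

Every enumeration begins with one of the two conjunctions, and this conjunction is kept. Therefore $\neg(p\wedge q)$ is a theorem.

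Now let $M\models p\wedge q$, so that $\mathit{Prem}(M)=\{p,q\}$. Suppose that $M\sqsubset N$. Then $N$ falsifies $p$ or $q$, and by symmetry we may assume that it falsifies $p$. By Definition 6, $N$ satisfies a premiss more reliable than $p$. The only such premiss is $p\wedge\neg q$, which implies $p$. This is a contradiction.

Hence $M$ belongs to the left side of (1), although it falsifies a theorem.

The example refutes Theorem 32 of [13]. It also refutes Corollary 36 there, and Theorem 35 with a tautology as the assumption.

The error is in the soundness half of the proof of Theorem 32. That proof extends $\prec$ step by step, but its third case justifies a step by referring to $\prec$ rather than to the relation already extended. In the example, the step for $p$ puts $q\wedge\neg p$ below $p$. Transitivity then puts $q$ below $p\wedge\neg q$, and the step for $q$ cannot reverse this.

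Two unrelated comparisons, as in the example, turn out to be the only obstacle.

**Definition 9** The relation $\prec$ is an *interval order* if $\varphi_1\prec\psi_1$ and $\varphi_2\prec\psi_2$ always imply $\varphi_1\prec\psi_2$ or $\varphi_2\prec\psi_1$.

Total orders, the empty order and divisions of the premisses into ranked levels are all interval orders. For an interval order, each interpretation has one enumeration that serves it against all competitors at once.

**Lemma 10** Let $\prec$ be an interval order. For each interpretation $M$ there is an enumeration $e$ such that, for all $N$, $w_e(M)<w_e(N)$ implies $M\sqsubset N$.

**Theorem 11** *Soundness and completeness.* Let $\langle\Sigma,\prec\rangle$ be a reliability theory.

1. The right side of (1) is contained in the left side.
2. If $\prec$ is an interval order, then (1) holds.
3. If $\prec$ is not an interval order, then (1) fails for some reliability theory with an isomorphic order.

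## 6 Some properties of the logic

### 6.1 Preferential models

A *preferential model* [9] is a triple $V=\langle S,l,<\rangle$. Here $S$ is a set of states, $l$ labels each state with an interpretation, and $<$ is a smooth strict partial order on $S$. To explain smoothness, put $\widehat\alpha=\{s\mid l(s)\models\alpha\}$. Smoothness requires, for every $\alpha$, that each $s\in\widehat\alpha$ is minimal in $\widehat\alpha$ or has a minimal element of $\widehat\alpha$ below it.

We write $\alpha\mathrel{|\!\sim}_V\beta$ if the labels of all minimal states of $\widehat\alpha$ satisfy $\beta$. Every such relation satisfies the rules of system **P**: Reflexivity, Left Logical Equivalence, Right Weakening, Cut, Cautious Monotonicity and Or [9, Section 5].

The following is Theorem 34 of [13], without any restriction.

**Theorem 12** For any reliability theory, let $W$ have the interpretations as states, the identity as labelling, and $N<M$ if and only if $M\sqsubset N$. Then $W$ is a preferential model.

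### 6.2 The consequence relation

By Example 8, $W$ need not describe the theorems of the logic. System **P** must therefore be established for the logic by another route.

**Definition 13** Let $\langle\Sigma_\alpha,\prec_\alpha\rangle$ have the premisses $\Sigma\cup\{\alpha\}$, where $\alpha$ is more reliable than every other premiss and $\Sigma\setminus\{\alpha\}$ is ordered by $\prec$. For satisfiable $\alpha$, put

$$\alpha\mathrel{|\!\sim}\beta\iff\beta\in\mathit{Th}(\langle\Sigma_\alpha,\prec_\alpha\rangle).$$

For unsatisfiable $\alpha$, put $\alpha\mathrel{|\!\sim}\beta$ for every $\beta$.

The first clause is the one used in Theorem 35 of [13]. The second is missing there. It is forced by Reflexivity and Right Weakening, and it must be stated separately because a set of theorems is always consistent.

**Theorem 14** For any reliability theory, let $W^*$ have as states the pairs $(e,M)$ of an enumeration and an interpretation. Let $l(e,M)=M$, and let

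$$(f,N)<(e,M)\iff f=e\text{ and }w_e(N)>w_e(M).$$

1. $W^*$ is a preferential model, and the labels of its minimal states form the set $\bigcup_{D\in\mathcal R}\mathit{Mod}(D)$.
2. The relation $\mathrel{|\!\sim}$ equals $\mathrel{|\!\sim}_{W^*}$, and hence satisfies system **P**.
3. If $\prec$ is an interval order, then $\mathrel{|\!\sim}$ also equals $\mathrel{|\!\sim}_W$.

The model $W^*$ may use the same label for several states. In general this cannot be avoided, so Definition 6 cannot be repaired just by choosing another order on the interpretations.

**Example 15** Take the theory of Example 8, with $p$ and $q$ as the only atoms, and let $M$ be the model of $p\wedge q$. For $e=(q\wedge\neg p,\ q,\ p\wedge\neg q,\ p)$, $M$ has the largest weight among the models of $p$. So $p\mathrel{|\!\sim}\neg(p\wedge q)$ fails. By symmetry, $q\mathrel{|\!\sim}\neg(p\wedge q)$ fails too.

However, $p\vee q\mathrel{|\!\sim}\neg(p\wedge q)$ holds. For each enumeration, the model of its first premiss satisfies $p\vee q$ and outweighs $M$.

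Suppose a preferential model for $\mathrel{|\!\sim}$ had only one state labelled $M$. This state would be minimal in $\widehat p$ and in $\widehat q$, and therefore in their union $\widehat{p\vee q}$. This is a contradiction.

## 7 Extension to first order logic

The proofs need a finite set $\Sigma$ and a sound and complete classical calculus. Theorem 5 also needs modus ponens to be the only inference rule. The first order version in Section 8 of [13] meets these conditions. The results therefore carry over with the same proofs, with $p$ and $q$ in Example 8 read as logically independent sentences. Smoothness needs no extra argument, since a weight takes at most $2^m$ values in any language.

## 8 Related work

I will first discuss the two ways of selecting premisses, and then the origins of the tools used here.

### 8.1 Preferred subtheories and repairs

The sets $D^e$ are Brewka's preferred subtheories [3], developed independently by Roos. They generalize a construction of Rescher [12]. Benferhat et al. [1] study the resulting inference for ranked premisses. Junker [7] distinguishes solutions obtained from linear extensions from solutions that are optimal under a pairwise comparison.

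The closest work concerns database repairs, where priorities relate conflicting facts. The two sides of (1) correspond to the *globally optimal* and the *completion optimal* repairs of Staworko, Chomicki and Marcinkowski [16]. They prove the counterpart of part 1 of Theorem 11 and show that the inclusion can be strict. They also give sufficient conditions for equality. Kimelfeld, Livshits and Peterfreund [8, Example 7.5] show that the inclusion can be strict for transitive priorities. The phenomenon behind Example 8 is therefore known, and my contribution here is to apply it to [13].

Equality is known for priorities given by numerical scores; see Livshits and Kimelfeld [10] and the account in [2, Section 4.4]. I know of no earlier statement of the characterization in parts 2 and 3 of Theorem 11.

### 8.2 Orders

On sets of premisses, $\sqsubset$ is the multiset ordering of Dershowitz and Manna [4], in the form of Huet and Oppen [6]. Its transitivity is classical. Binary weights are a standard encoding of lexicographic order, and Martin [11] studies multiset orderings by linear methods. I do not claim Lemmas 4 and 7 as new facts.

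The representation by intervals in the proof of Lemma 10 is due to Fishburn [5], and is proved again for completeness. Giving the chosen elements their best values and all others their worst is a familiar device in optimization with interval data, as in Yaman, Karaşan and Pınar [17]. Santhanam, Basu and Honavar [14] find interval orders as the condition for transitivity of a related dominance relation.

### 8.3 Preferential structures

The model $W^*$ is a disjoint union of ranked models, which is a standard construction. Schlechta et al. [15] represent preferential inference by sets of total orders. That repeated labels can be necessary was already observed in [9].

## 9 Conclusions

Binary weights reduce the semantics of Roos's logic to a comparison of numbers. They show in a few lines that his preference relation gives a preferential model. They also show that his soundness and completeness theorem is an exchange of quantifiers, which is valid for all choices of premisses exactly when the reliability relation is an interval order. For arbitrary partial orders, including the enumeration in the state gives an exact semantics and establishes system **P** for the relation of Definition 13.

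## Appendix

**Lemma 4** The models of $D^e$ are exactly the interpretations that maximize $w_e$.

**Proof** The set $D^e$ is consistent, so it has a model $N$. Every rejected premiss is inconsistent with $D^e$, so $\mathit{Prem}(N)=D^e$. An interpretation that differs from $N$ on no premiss is a model of $D^e$ and has the same weight as $N$.

Let $M$ be any other interpretation, and let $\sigma_i$ be the first premiss on which it differs from $N$. Then $M\models D^e_{i-1}$. If $M$ satisfied $\sigma_i$, this premiss would be kept, and $N$ would satisfy it too. Hence $N\models\sigma_i$ and $M\not\models\sigma_i$. So $M$ is not a model of $D^e$, and $w_e(M)<w_e(N)$. $\Box$

**Theorem 5** The unique solution of $\Delta=\Sigma\setminus\mathit{Out}(\Delta)$ is $D^e$, and $B(D^e)=\mathit{Th}(D^e)$.

**Proof** Let $S\subseteq\Sigma$. The set $B(S)$ contains $S$ and the axioms, and is closed under modus ponens. Conversely, by induction on the rules, $P\vdash\varphi$ for every supporting argument $P\Rightarrow\varphi$. Hence $B(S)=\mathit{Th}(S)$.

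The antecedent of an argument undermining $\sigma_i$ contains only earlier premisses. The equation thus determines whether $\sigma_i\in\Delta$ from $\Delta\cap\{\sigma_1,\dots,\sigma_{i-1}\}$, so it has at most one solution. It remains to check that $D^e$ is one.

If $\sigma_i\in\mathit{Out}(D^e)$, then $D^e\cup\{\sigma_i\}$ is inconsistent, so $\sigma_i\notin D^e$.

If $\sigma_i\notin D^e$, then $S=D^e_{i-1}\cup\{\sigma_i\}$ is inconsistent. Since $B(S)=\mathit{Th}(S)$, there are arguments $P\Rightarrow\varphi$ and $Q\Rightarrow\neg\varphi$ with $P\cup Q\subseteq S$. As $D^e_{i-1}$ is consistent, $\sigma_i$ belongs to $P\cup Q$, and it is the last member. Rule 3 gives $\sigma_i\in\mathit{Out}(D^e)$. $\Box$

**Lemma 7** $M\sqsubset N$ if and only if $w_e(M)<w_e(N)$ for every enumeration $e$.

**Proof** If $\mathit{Prem}(M)=\mathit{Prem}(N)$, both sides are false. Assume that these sets are different.

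Suppose that $M\sqsubset N$, and let $e$ be an enumeration. Each member of $\mathit{Prem}(M)\setminus\mathit{Prem}(N)$ is preceded by a member of $\mathit{Prem}(N)\setminus\mathit{Prem}(M)$. So $N$ satisfies the first premiss on which they differ, and $w_e(M)<w_e(N)$.

Suppose that $M\not\sqsubset N$. Then for some $\varphi\in\mathit{Prem}(M)\setminus\mathit{Prem}(N)$, the set $U=\{\varphi\}\cup\{\psi\mid\varphi\prec\psi\}$ is disjoint from $\mathit{Prem}(N)\setminus\mathit{Prem}(M)$. By transitivity, $U$ is closed upwards. An enumeration of $U$ followed by one of $\Sigma\setminus U$ is therefore an enumeration $e$ of $\Sigma$. The first premiss on which $M$ and $N$ differ lies in $U$, so $M$ satisfies it. Hence $w_e(M)>w_e(N)$. $\Box$

**Lemma 10** Let $\prec$ be an interval order. For each interpretation $M$ there is an enumeration $e$ such that, for all $N$, $w_e(M)<w_e(N)$ implies $M\sqsubset N$.

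**Proof** Definition 9 says that the sets ${\downarrow}\psi=\{\varphi\mid\varphi\prec\psi\}$ are totally ordered by inclusion. Put

$$a(\psi)=|{\downarrow}\psi|,\qquad b(\varphi)=\max\{a(\chi)\mid\chi\in\Sigma,\ \varphi\not\prec\chi\}.$$

Taking $\chi=\varphi$ shows that $a(\varphi)\le b(\varphi)$. Moreover,

$$\varphi\prec\psi\iff b(\varphi)<a(\psi).\tag{4}$$

Indeed, if $\varphi\prec\psi$, every set ${\downarrow}\chi$ that omits $\varphi$ is a proper subset of ${\downarrow}\psi$. If $\varphi\not\prec\psi$, then $a(\psi)\le b(\varphi)$ by definition.

Give a premiss $\varphi$ the score $b(\varphi)$ if $M\models\varphi$, and the score $a(\varphi)$ otherwise. List the premisses by decreasing score, and among equal scores put those true in $M$ first. By (4), a more reliable premiss has a strictly higher score. So this list is an enumeration $e$.

Suppose that $w_e(M)<w_e(N)$. The first premiss $\psi$ on which they differ lies in $\mathit{Prem}(N)\setminus\mathit{Prem}(M)$. Every $\varphi\in\mathit{Prem}(M)\setminus\mathit{Prem}(N)$ comes after $\psi$. By the rule for ties, its score is strictly lower, that is, $b(\varphi)<a(\psi)$. By (4), $\varphi\prec\psi$. Hence $M\sqsubset N$. $\Box$

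**Theorem 11** In (1), the inclusion $\supseteq$ always holds. Equality holds for interval orders. For any other order, equality fails for some theory with an isomorphic order.

**Proof**

1. The condition in (3) implies the condition in (2).

2. Let $M\in\mathit{Mod}_\sqsubset(\langle\Sigma,\prec\rangle)$, and take $e$ from Lemma 10. Then $M$ maximizes $w_e$, so $M\models D^e$ by Lemma 4.

3. Choose $\varphi_1\prec\psi_1$ and $\varphi_2\prec\psi_2$ with $\varphi_1\not\prec\psi_2$ and $\varphi_2\not\prec\psi_1$. No member of one pair is equal to or comparable with a member of the other, since transitivity would then give one of the two excluded comparisons.

   Keeping the order, replace $\varphi_1,\psi_1,\varphi_2,\psi_2$ by $p,\ p\wedge\neg q,\ q,\ q\wedge\neg p$. Replace the remaining premisses by distinct tautologies. Tautologies do not affect consistency, and no two interpretations differ on them. So every $D^e$ contains one of the conjunctions, while $\sqsubset$ is the relation of Example 8. A model of $p\wedge q$ thus belongs to the left side of (1) only. $\Box$

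**Theorem 12** For any reliability theory, $W$ is a preferential model.

**Proof** By Lemma 7, $\sqsubset$ is the intersection of a non-empty family of strict partial orders. It is therefore a strict partial order.

Fix an enumeration $e$, and let $M\models\alpha$. Among the models $N$ of $\alpha$ with $N=M$ or $M\sqsubset N$, choose one of largest weight. This is possible because $w_e$ takes finitely many values. A model of $\alpha$ preferred to $N$ would be another candidate, of larger weight. So $N$ is minimal in $\widehat\alpha$, which proves smoothness. $\Box$

**Theorem 14** For any reliability theory, $W^*$ is a preferential model whose minimal states are labelled by exactly the models of the sets in $\mathcal R$. It defines $\mathrel{|\!\sim}$. For an interval order, so does $W$.

**Proof**

1. The relation $<$ is clearly a strict partial order. A state $(e,M)$ is minimal in $\widehat\alpha$ exactly when $M$ maximizes $w_e$ among the models of $\alpha$. Any other state $(e,M')$ of $\widehat\alpha$ lies above such a state, so $<$ is smooth. For a tautology $\alpha$, Lemma 4 identifies the labels of the minimal states.

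2. If $\alpha$ is unsatisfiable, both relations hold for every $\beta$. Let $\alpha$ be satisfiable. For an enumeration $e$, form $e_\alpha$ by deleting $\alpha$ if it occurs, and then putting $\alpha$ in front. This is an enumeration of $\langle\Sigma_\alpha,\prec_\alpha\rangle$.

   Every enumeration of that theory arises in this way. To find $e$, remove the leading $\alpha$. If $\alpha\in\Sigma$, reinsert it directly after the last premiss above it in $\prec$, or in front if there is none. By transitivity, the premisses below $\alpha$ all come later.

   Since $\alpha$ is satisfiable and comes first, every maximizer of $w_{e_\alpha}$ satisfies $\alpha$. Two models of $\alpha$ do not differ on $\alpha$, so $w_e$ and $w_{e_\alpha}$ compare them in the same way. By Lemma 4,

   $$M\models D^{e_\alpha}\iff(e,M)\text{ is minimal in }\widehat\alpha.$$

   Letting $e$ vary shows that $\beta\in\mathit{Th}(\langle\Sigma_\alpha,\prec_\alpha\rangle)$ if and only if $\alpha\mathrel{|\!\sim}_{W^*}\beta$.

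3. Let $M\models\alpha$. If $M$ maximizes some $w_e$ among the models of $\alpha$, then by Lemma 7 no model of $\alpha$ is preferred to it. For an interval order, Lemma 10 gives the converse. So the minimal states of $\widehat\alpha$ have the same labels in $W$ and in $W^*$. $\Box$
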